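\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\GI}{{\Gamma^I}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The price of locality in block preconditioning of the
  statically condensed Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how far fractional interface operators can be avoided when
  preconditioning the statically condensed hybridizable discontinuous
  Galerkin discretization of Stokes--Darcy flow in heterogeneous or
  anisotropic media. The preconditioners are positive definite and
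  block diagonal, and the setting is a planar interface between two
  boxes, with a traction-free boundary part and quasi-uniform meshes.
  For each medium, a pair of reciprocal Robin terms is optimal up to a
  constant among preconditioners whose blocks obey a maximum principle.
  On sufficiently fine meshes it is also optimal among local
  second-order preconditioners that control the normal velocity
  component. For permeability contrast $\Lambda$ it gives the condition
  number $O(\min\{\Lambda^{1/4},h^{-1/2}\})$. On uniform
  three-dimensional meshes there are two-valued media for which no
  bounded stencil does better. For the constant tensor
  $\ell^2\diag(\theta,1,1)$, small $\ell$ and fine meshes, the best
  order attainable with a local stencil is $\theta^{1/8}$. There is no
  such obstruction before static condensation, and one auxiliary
  $H(\mathrm{div})$ field removes it afterwards.
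\end{abstract}

\section{Introduction}
\label{s:intro}

Flow over a porous medium is commonly modelled by the Stokes and Darcy
equations, joined by the Beavers--Joseph--Saffman conditions. We
consider the strongly conservative hybridizable discontinuous Galerkin
(HDG) method of \cite{CRW}. Static condensation removes its cell
unknowns and leaves a sparse, symmetric, indefinite system for the face
unknowns. Solving this system is the main cost of the method.

Operator preconditioning \cite{MW} obtains a preconditioner from a norm
in which the problem is uniformly well posed. For Stokes--Darcy flow,
the norms found in \cite{HKM,BKKM,HKMW} contain fractional Sobolev
norms on the interface. These lead to dense blocks, for which special
solvers have been developed \cite{BHKMZ,Kuchta}.

Two recent papers dispense with fractional operators. Boon, Hu and Wang
\cite{BHW} build flux continuity into the velocity space and work with
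the non-condensed mixed system. Henr\'iquez, Kuchta, Lee and Rhebergen
\cite{HKLR} use the framework of \cite{HLR} to construct a sparse
block-diagonal preconditioner for the condensed HDG system, with only
$L^2$ terms on the interface. Both analyses are for a constant scalar
permeability $\kappa$, and the second assumes that the slip constant
satisfies $\alpha\le c_\alpha\kappa^{1/2}$. Bounded iteration counts
are also reported in \cite{HKLR} for a variable permeability. This
raises the question whether some choice of local norms is robust for
general heterogeneous and anisotropic media.

We show that for block-diagonal norms on the condensed system the
answer is no, and we determine what can be achieved. Part of the Stokes
boundary is traction free throughout. The following results are for two
boxes with a planar interface and quasi-uniform meshes.
\begin{enumerate}
\item Adding Robin terms with weights $\rho^{-1}$ and $\rho$ to the
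  Stokes velocity and Darcy pressure blocks gives, for an explicit
  $\rho$, the condition number $O(\min\{\Lambda^{1/4},h^{-1/2}\})$ for
  every tensor field of contrast $\Lambda$ (Theorem~\ref{thm:upper}).
\item For each individual medium, the best Robin weight is as good, up
  to a constant, as any preconditioner whose velocity and Darcy blocks
  obey a maximum principle. On fine enough meshes it is also as good as
  any local second-order preconditioner that controls the normal
  velocity component (Theorem~\ref{thm:optimal}). This follows from an
  inequality that holds for all positive definite preconditioners and
  general polytopal geometry (Theorem~\ref{thm:factor}).
\item In three dimensions and on uniform meshes, the order
  $\min\{\Lambda^{1/4},h^{-1/2}\}$ is the exact worst case for
  block-diagonal preconditioners with bounded stencils, already for
  two-valued scalar media. In two dimensions the worst case over all
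  contrasts is $h^{-1/2}$ (Theorem~\ref{thm:hetero}).
\item Heterogeneity is not needed for the obstruction. For
  $\kappa=\ell^2\diag(\theta,1,1)$, with small $\ell$ and a fine mesh,
  the optimal order is $\theta^{1/8}$, and corrections of moderate rank
  do not improve it (Theorem~\ref{thm:aniso}).
\end{enumerate}
The non-condensed system has a robust local block-diagonal
preconditioner for every medium. Static condensation therefore destroys
the existence of such preconditioners. Robustness and sparsity can be
restored together by adding an $H(\mathrm{div})$ field
(Theorem~\ref{thm:hdiv}).

The Robin norms draw on mesh-dependent norms for Lagrange multipliers
\cite{Pit}, on Robin--Robin and optimized Schwarz methods
\cite{DQV,DG}, and on the nonstandard norms of \cite{Zul}. The
optimality proof adapts the argument for the little Grothendieck
theorem \cite{Pis}. We know of no earlier lower bounds that cover all
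local block-diagonal preconditioners for this problem. An impossibility
result in a similar spirit, for local error estimators, is proved in
\cite{Li}.

Sections~\ref{s:model} and~\ref{s:hdg} state the model and its
discretization. Section~\ref{s:robin} treats well-posedness in the
Robin norms. Section~\ref{s:precon} contains the optimality theorem,
the lower bounds and the $H(\mathrm{div})$ preconditioner, and
Section~\ref{s:concl} concludes. Two proofs are given in the
appendices.

\section{The coupled Stokes--Darcy problem}
\label{s:model}

Let $\Omega^s,\Omega^d\subset\mathbb{R}^{\dim}$, $\dim=2,3$, be
disjoint, bounded, connected Lipschitz polytopes that share an
interface $\GI$ of positive measure. The normal $n$ points out of
$\Omega^s$ on $\GI$ and is the exterior normal elsewhere. The rest of
$\partial\Omega^s$ consists of a wall $\Gamma^s$ and a traction-free
part $\Gamma^o$, both of positive measure, and
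$\Gamma^d:=\partial\Omega^d\setminus\GI$. The equations are
\begin{align*}
  -\nabla\cdot2\mu\varepsilon(u)+\nabla p&=f^s,&\nabla\cdot u&=0
  &&\text{in }\Omega^s,\\
  \mu\kappa^{-1}u+\nabla p&=0,&-\nabla\cdot u&=f^d&&\text{in }\Omega^d,
\end{align*}
with $u=0$ on $\Gamma^s$, $2\mu\varepsilon(u)n=pn$ on $\Gamma^o$, and
$u\cdot n=0$ on $\Gamma^d$. On $\GI$,
\[
  u^s\cdot n=u^d\cdot n,\qquad
  p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad
  -2\mu(\varepsilon(u^s)n)^t=\mu\beta(u^s)^t .
\]
Here $\varepsilon$ is the symmetric gradient and $(\cdot)^t$ is the
tangential part. The permeability $\kappa$ is a measurable symmetric
tensor field with $a^2I\le\kappa\le\Lambda a^2I$ for some $a>0$ and
$\Lambda\ge1$; we then say that its contrast is at most $\Lambda$. The
slip coefficient $\beta\ge0$ is any bounded function, for instance
$\alpha\kappa^{-1/2}$ for scalar $\kappa$. The part $\Gamma^o$, which
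is present in \cite{BKKM} but not in \cite{HKLR}, fixes the pressure
constant. Scaling $u$ by $\mu^{1/2}$ and $p$ by $\mu^{-1/2}$ removes
the constant viscosity, so we set $\mu=1$.

By the \emph{model geometry} we mean
\[
  \Omega^s=(0,1)^{\dim-1}\times(0,1),\qquad
  \Omega^d=(0,1)^{\dim-1}\times(-1,0),
\]
with $\Gamma^o$ the top of $\Omega^s$, and with quasi-uniform meshes of
size $h\le1$. In this geometry $n$ denotes the constant vector
$-e_{\dim}$, also away from the interface.

\section{The hybridizable discontinuous Galerkin discretization}
\label{s:hdg}

Let $\Th=\Th^s\cup\Th^d$ be a conforming shape-regular simplicial mesh
that resolves the subdomains and the boundary parts. Cells $K$ have
diameter $h_K$ and outward normal $n_K$, and faces $F$ have diameter
$h_F$. Fix $k\ge1$. The cell velocity and cell pressure are
discontinuous polynomials of degrees $k$ and $k-1$. The face spaces
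consist of discontinuous polynomials of degree $k$. The space
$\bar V_h$ is vector valued, lives on the faces of $\Th^s$ and vanishes
on $\Gamma^s$. The space $\bar Q_h^j$ is scalar valued and lives on the
faces of $\Th^j$, $j=s,d$.

For $\boldsymbol v=(v,\bar v)$ and
$\boldsymbol q=(q,\bar q^s,\bar q^d)$, the method of \cite{CRW,HKLR}
has the bilinear form
$d_h(\boldsymbol u,\boldsymbol v)+b_h(\boldsymbol p,\boldsymbol v)
+b_h(\boldsymbol q,\boldsymbol u)$, where
\begin{align*}
  d_h(\boldsymbol u,\boldsymbol v)
  &:=2(\varepsilon(u),\varepsilon(v))_{\Th^s}
    +2\eta\langle h_K^{-1}(u-\bar u),v-\bar v\rangle_{\partial\Th^s}
    -2\langle\varepsilon(u)n_K,v-\bar v\rangle_{\partial\Th^s}\\
  &\qquad-2\langle\varepsilon(v)n_K,u-\bar u\rangle_{\partial\Th^s}
    +(\kappa^{-1}u,v)_{\Th^d}+\langle\beta\bar u^t,\bar v^t\rangle_\GI,\\
  b_h(\boldsymbol q,\boldsymbol v)
  &:=-(q,\nabla\cdot v)_{\Th}
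    +\langle\bar q^s,(v-\bar v)\cdot n_K\rangle_{\partial\Th^s}
    +\langle\bar q^d,v\cdot n_K\rangle_{\partial\Th^d}
    +\langle\bar q^d,\bar v\cdot n\rangle_\GI .
\end{align*}
The penalty $\eta$ is fixed and so large that the first four terms of
$d_h(\boldsymbol v,\boldsymbol v)$ are together equivalent to
$\|\varepsilon(v)\|_{\Th^s}^2+\|h_K^{-1/2}(v-\bar v)\|_{\partial\Th^s}^2$.

A constant is called \emph{uniform} if it depends only on the geometry,
$k$, $\eta$ and the regularity of the mesh. In particular it does not
depend on $h$, $\kappa$, $\beta$ or any preconditioner. The symbols
$\lesssim$ and $\simeq$ hide uniform constants. For a symmetric
operator $R$ we write $R[x]:=\langle Rx,x\rangle$, and
$\|x\|_R:=R[x]^{1/2}$ if $R$ is positive semidefinite.

Let $Z_h=Z_h^s\oplus Z_h^d$ be the cell velocities that are divergence
free in every cell. The cell pressure is the multiplier for this
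constraint. The condensed operator $S_A$ on
$\bar X_h:=\bar V_h\times\bar Q_h^s\times\bar Q_h^d$ is therefore given,
for $\bar x=(\bar v,\bar q^s,\bar q^d)$, by
\begin{equation}
  \label{eq:min}
  S_A[\bar x]=\min_{v\in Z_h}\big\{d_h(\boldsymbol v,\boldsymbol v)
  +2b_h((0,\bar q^s,\bar q^d),\boldsymbol v)\big\}.
\end{equation}
Let $l(\bar v)$ be the minimizer and $D[\bar v]$ the minimum when both
pressures vanish. Writing $v=l(\bar v)+z$ gives
\begin{equation}
  \label{eq:SA}
  S_A[\bar x]=D[\bar v]+2\langle B\bar v,\bar q^s\rangle
  +2\langle\bar v\cdot n,\bar q^d\rangle_\GI-C[\bar q^s]-L[\bar q^d],
\end{equation}
where
$\langle B\bar v,\bar q\rangle
:=\langle\bar q,(l(\bar v)-\bar v)\cdot n_K\rangle_{\partial\Th^s}$ and
\begin{align*}
  C[\bar q]&:=\max_{z\in Z_h^s}\big\{2\langle\bar q,z\cdot n_K\rangle_{\partial\Th^s}
  -d_h((z,0),(z,0))\big\},\\
  L[\bar q]&:=\max_{z\in Z_h^d}\big\{2\langle\bar q,z\cdot n_K\rangle_{\partial\Th^d}
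  -\|\kappa^{-1/2}z\|^2\big\}.
\end{align*}
The Darcy operator $L$ is a sum of cell contributions $L_K$. We also
need the discrete $H^{-1/2}$ interface term
\[
  N[\bar q]:=\max_{0\ne\bar v\in\bar V_h}
  \langle\bar v\cdot n,\bar q\rangle_\GI^2/D[\bar v],
  \qquad\bar q\in\bar Q_h^d .
\]

A \emph{preconditioner} is a symmetric positive definite operator $P$
on $\bar X_h$. Its condition number $\cK(P)$ is the ratio of the largest
to the smallest modulus of an eigenvalue of $P^{-1}S_A$. Equivalently,
it is the ratio of the boundedness and inf-sup constants of $S_A$ in
the norm $\|\cdot\|_P$.

\section{Well-posedness in Robin norms}
\label{s:robin}

\subsection{Preliminary estimates}

Let $\Pi$ and $\Pi_0$ be the facewise $L^2$ projections onto
polynomials of degree $k$ and onto constants. Let $m_K$ be the mean over
$\partial K$. For a face function on either subdomain set
\[
  |\bar w|_{1,K}^2:=h_K^{-1}\|\bar w-m_K\bar w\|_{\partial K}^2,\qquad
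  |\bar w|_{1,h}^2:=\sum_K|\bar w|_{1,K}^2 .
\]
We use three standard facts. First, Korn's inequality for piecewise
$H^1$ fields \cite{Bre} and the choice $v|_K=m_K\bar v$ give
\begin{equation}
  \label{eq:D}
  D[\bar v]\simeq|\bar v|_{1,h}^2+\|\beta^{1/2}\bar v^t\|_\GI^2 .
\end{equation}
Second, averaging the values $m_K\bar w$ at the vertices \cite{KP}
gives $\cI\bar w\in H^1(\Omega^j)$, which can be taken to vanish on
$\Gamma^s$ if $\bar w$ does. For this operator, and for
$w\in H^1(\Omega^j)$,
\begin{equation}
  \label{eq:avg}
  \|\nabla\cI\bar w\|+\|h_K^{-1/2}(\bar w-\cI\bar w)\|_{\partial\Th^j}
  \lesssim|\bar w|_{1,h},\qquad
  |\Pi w|_{1,h}+\|h_K^{-1/2}(w-\Pi w)\|_{\partial\Th^j}\lesssim\|\nabla w\|.
\end{equation}
Third, the Brezzi--Douglas--Marini (BDM) degrees of freedom \cite{BBF}
lift every facewise polynomial $g$ of degree $k$ on $\partial K$ with
$m_Kg=0$ to a field $z\in[\mathbb{P}_k(K)]^{\dim}$ with
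\begin{equation}
  \label{eq:lift}
  \nabla\cdot z=0,\qquad z\cdot n_K=g,\qquad
  \|z\|_K^2\lesssim h_K\|g\|_{\partial K}^2 .
\end{equation}

Suppose that $a^2I\le\kappa\le b^2I$ on $K$ and that $q\in H^1(K)$. The
lifting, the discrete trace inequality and integration by parts give
\begin{equation}
  \label{eq:L}
  a^2|\bar q|_{1,K}^2\lesssim L_K[\bar q]\lesssim b^2|\bar q|_{1,K}^2,
  \qquad L_K[\Pi q]\le\|\kappa^{1/2}\nabla q\|_K^2 .
\end{equation}
In the model geometry, let $g\in L^2(\GI)$ be supported on
non-overlapping intervals or squares in $\GI$ of side $t$, with mean
zero on each. Then, for scalar face functions on either side,
\begin{equation}
  \label{eq:osc}
  |\langle g,\bar w\rangle_\GI|\lesssim(t+h)^{1/2}\|g\|_\GI|\bar w|_{1,h}.
\end{equation}
To see this, replace $\bar w$ by $\cI\bar w$ using \eqref{eq:avg}, and
apply the trace and Poincar\'e inequalities on the adjacent boxes of
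side $t$.

The Stokes blocks satisfy the usual estimates, compare \cite{RW}.

\begin{lemma}
  \label{lem:stokes}
  Let $M[\bar q]:=\|h_K^{1/2}\bar q\|_{\partial\Th^s}^2$. Then
  $C[\bar q]\lesssim M[\bar q]$,
  $|\langle B\bar v,\bar q\rangle|\lesssim\|\bar v\|_D\|\bar q\|_M$, and
  \[
    M[\bar q]\lesssim C[\bar q]
    +\max_{\bar v\ne0,\ \bar v|_\GI=0}\langle B\bar v,\bar q\rangle^2/D[\bar v].
  \]
\end{lemma}
\begin{proof}
  The first two bounds follow from the Cauchy--Schwarz inequality and
  the coercivity of $d_h$. Put $q_0|_K:=m_K\bar q$ and
  $e:=\|h_K^{1/2}(\bar q-q_0)\|_{\partial\Th^s}$. Lifting
  $h_K(\bar q-q_0)$ by \eqref{eq:lift} and using inverse inequalities
  shows that $e^2\lesssim C[\bar q]$. Because $\Gamma^o$ contains an
  open part of the boundary, there is $w\in[H^1(\Omega^s)]^{\dim}$,
  vanishing on $\Gamma^s\cup\GI$, with $\nabla\cdot w=-q_0$ and
  $\|\nabla w\|\lesssim\|q_0\|$. For $\bar v=\Pi w$ we have
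  $\|\bar v\|_D\lesssim\|q_0\|$. Since $l(\bar v)\in Z_h$, we also have
  $|\langle B\bar v,\bar q\rangle-\|q_0\|^2|\lesssim e\|q_0\|$. The claim
  follows from $M[\bar q]\lesssim e^2+\|q_0\|^2$.
\end{proof}

\subsection{Weighted inner products}

A \emph{weight} is a positive function $\rho$ on $\GI$ that is constant
on each face. We define
\begin{align*}
  W_\rho[\bar x]&:=\|\rho^{-1/2}\Pi_0\bar v\cdot n\|_\GI^2
  +\|\rho^{1/2}\Pi_0\bar q^d\|_\GI^2,\\
  P_\rho[\bar x]&:=D[\bar v]+M[\bar q^s]+L[\bar q^d]
  +\|h_F^{1/2}(I-\Pi_0)\bar q^d\|_\GI^2+W_\rho[\bar x].
\end{align*}
The kernel of $L$ consists of the constants, so $P_\rho$ is positive
definite. It has three diagonal blocks and couples only faces of a
common cell. We call it the \emph{Robin preconditioner} with weight
$\rho$. It differs from the preconditioner of \cite{HKLR} mainly in the
term for the normal velocity and in the freedom to choose $\rho$.

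\subsection{Boundedness and stability}

\begin{lemma}
  \label{lem:robin}
  The operator $S_A$ is invertible. If $\chi\ge0$ is such that
  \begin{equation}
    \label{eq:chi}
    \|S_A^{-1}W_\rho\bar z\|_{W_\rho}\le\chi\|\bar z\|_{W_\rho}
    \qquad\forall\bar z\in\bar X_h,
  \end{equation}
  then $\cK(P_\rho)\lesssim1+\chi$.
\end{lemma}
\begin{proof}
  Split the interface term of \eqref{eq:SA} into face means and
  remainders. By \eqref{eq:D},
  $\|h_F^{-1/2}(I-\Pi_0)\bar v\|_\GI\lesssim\|\bar v\|_D$. With
  Lemma~\ref{lem:stokes} this shows that $S_A$ is uniformly bounded in
  the norm of $P_\rho$.

  For stability let $\mathcal F:=\|S_A\bar x\|_{P_\rho^{-1}}$. Testing
  with $(\bar v,-\bar q^s,-\bar q^d)$ gives
  \begin{equation}
    \label{eq:energy}
    \cE:=D[\bar v]+C[\bar q^s]+L[\bar q^d]
    =\langle S_A\bar x,(\bar v,-\bar q^s,-\bar q^d)\rangle
    \le\mathcal F\|\bar x\|_{P_\rho}.
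  \end{equation}
  Testing with velocities that vanish on $\GI$ gives
  $M[\bar q^s]\lesssim\mathcal F^2+\cE$ by Lemma~\ref{lem:stokes}. Next
  test with the velocity equal to $h_F((I-\Pi_0)\bar q^d)n$ on $\GI$ and
  to zero elsewhere. It lies in the kernel of $W_\rho$, so \eqref{eq:D}
  gives
  $\|h_F^{1/2}(I-\Pi_0)\bar q^d\|_\GI^2\lesssim\mathcal F^2+\cE$. Hence
  \begin{equation}
    \label{eq:garding}
    \|\bar x\|_{P_\rho}\lesssim\|S_A\bar x\|_{P_\rho^{-1}}+\|\bar x\|_{W_\rho}
    \qquad\forall\bar x\in\bar X_h .
  \end{equation}
  If $S_A\bar x=0$, these steps show that $\bar v=0$, $\bar q^s=0$ and
  $\bar q^d$ is constant. A test velocity with nonzero flux through
  $\GI$ then gives $\bar q^d=0$. Thus $S_A$ is invertible.

  Now let $\bar y:=S_A^{-1}W_\rho\bar x$. Since $W_\rho\le P_\rho$,
  \eqref{eq:garding} and \eqref{eq:chi} give
  $\|\bar y\|_{P_\rho}\lesssim(1+\chi)\|\bar x\|_{W_\rho}$. From
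  $W_\rho[\bar x]=\langle S_A\bar x,\bar y\rangle$ we obtain
  $\|\bar x\|_{W_\rho}\lesssim(1+\chi)\mathcal F$. Inserting this in
  \eqref{eq:garding} completes the proof.
\end{proof}

\begin{theorem}[An explicit weight]
  \label{thm:upper}
  In the model geometry let
  $a^2I\le\kappa\le\diag(b_t^2,\dots,b_t^2,b_n^2)$ with positive
  constants $a,b_t,b_n$, and put $b:=(b_tb_n)^{1/2}$. Let $\ell_-$ and
  $\ell_+$ be the points of $[h,1]$ nearest to $a$ and to $b$. Then the
  constant weight $\rho=(\ell_-\ell_+)^{1/2}$ satisfies
  \[
    \cK(P_\rho)\lesssim(\ell_+/\ell_-)^{1/2}.
  \]
  In particular, for contrast at most $\Lambda$ the choice
  $b_t=b_n=\Lambda^{1/2}a$ gives
  $\cK(P_\rho)\lesssim\min\{\Lambda^{1/4},h^{-1/2}\}$.
\end{theorem}
\begin{proof}
  Let $S_A\bar x=W_\rho\bar z$ with $W_\rho[\bar z]=1$. The right-hand
  side acts on $(\bar w,\bar r^s,\bar r^d)$ as
  $\langle f,\bar w\cdot n\rangle_\GI+\langle g,\bar r^d\rangle_\GI$,
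  where $f$ and $g$ are facewise constant and
  $\rho\|f\|_\GI^2+\rho^{-1}\|g\|_\GI^2=1$. The identity in
  \eqref{eq:energy} gives $\cE\le\|\bar x\|_{W_\rho}$, and
  Lemma~\ref{lem:stokes} gives $M[\bar q^s]\lesssim\cE$. The velocity
  and Darcy equations then imply
  \begin{equation}
    \label{eq:two}
    |\langle\bar q^d-f,\bar w\cdot n\rangle_\GI|\lesssim\cE^{1/2}\|\bar w\|_D,
    \qquad
    |\langle\bar v\cdot n-g,\bar r\rangle_\GI|\le\cE^{1/2}\|\bar r\|_L
  \end{equation}
  for all $\bar w\in\bar V_h$ and $\bar r\in\bar Q_h^d$. We claim that
  \begin{equation}
    \label{eq:traces}
    \|\bar v\cdot n\|_\GI^2\lesssim\|g\|_\GI^2+\ell_+\cE,\qquad
    \|\bar q^d\|_\GI^2\lesssim\|f\|_\GI^2+\ell_-^{-1}\cE .
  \end{equation}

  If $\ell_+=1$, the first bound follows from \eqref{eq:avg} and the
  trace theorem. Otherwise $b,h\le\ell_+$. Multiply
  $\cI(\bar v\cdot n)$ by $1-x_{\dim}$, extend it by zero above
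  $\Omega^s$, and call the result $w$. Put
  $q(x',x_{\dim}):=w(x',-b_tx_{\dim}/b_n)$ in $\Omega^d$ and
  $\bar r:=\Pi q$. By \eqref{eq:L} and \eqref{eq:avg},
  \[
    L[\bar r]\le b^2\|\nabla w\|^2\lesssim b^2\cE,\qquad
    \|\bar v\cdot n-\bar r\|_\GI^2\lesssim h\cE .
  \]
  The first bound now follows from \eqref{eq:two}, Young's inequality
  and
  \[
    \|\bar v\cdot n\|_\GI^2
    =\langle\bar v\cdot n,\bar v\cdot n-\bar r\rangle_\GI
    +\langle\bar v\cdot n-g,\bar r\rangle_\GI+\langle g,\bar r\rangle_\GI .
  \]

  If $\ell_-=h$, the second bound follows from \eqref{eq:two} with
  $\bar w=(\bar q^d-f)n$ on $\GI$ and $\bar w=0$ elsewhere. Otherwise
  $h<\ell_-\le a$, so $|\bar q^d|_{1,h}\lesssim\cE^{1/2}/\ell_-$ by
  \eqref{eq:L}. Tile $\GI$ by intervals or squares $Q$ of side
  $t\simeq\ell_-$. Let $w$ be a sum of scaled smooth bumps, one in each
  $Q\times[0,t)$, having the same mean as $\bar q^d$ on each $Q$. Then
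  $\|w\|_\GI+t^{1/2}\|\nabla w\|\lesssim\|\bar q^d\|_\GI$. Write
  \[
    \|\bar q^d\|_\GI^2=\langle\bar q^d-f,w\rangle_\GI+\langle f,w\rangle_\GI
    +\langle\bar q^d-w,\bar q^d\rangle_\GI .
  \]
  Bounding the first term by \eqref{eq:two} with $\bar w=(\Pi w)n$ and
  the last by \eqref{eq:osc} proves the second bound.

  By \eqref{eq:traces},
  $W_\rho[\bar x]\lesssim1+(\ell_+/\ell_-)^{1/2}\|\bar x\|_{W_\rho}$. So
  \eqref{eq:chi} holds with $\chi\lesssim(\ell_+/\ell_-)^{1/2}$, and
  Lemma~\ref{lem:robin} applies.
\end{proof}

The bound is uniform for every constant scalar $\kappa$. It is also
uniform, with $\rho=h$, for every tensor field with $\kappa\le h^2I$.
In the model geometry, the losses found below can thus occur only when
the mesh resolves the length $\|\kappa\|_\infty^{1/2}$.

\section{Preconditioning}
\label{s:precon}

A preconditioner is \emph{two-block} if $P=\diag(P^u,P^p)$, where $P^p$
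acts on both pressures. It is \emph{three-block} if
$P=\diag(P^u,P^s,P^d)$. A symmetric operator $R$ has \emph{range} $r$
if $\langle R\bar x,\bar y\rangle=0$ whenever the supports of $\bar x$
and $\bar y$ are more than $r$ apart. Thus $P_\rho$ has range $h$.

Multiplying $P$ by a positive number does not change $\cK(P)$. In
Sections~\ref{ss:optimal} and~\ref{ss:lower} we scale a general $P$ so
that its boundedness constant is one. Then
\begin{equation}
  \label{eq:norm}
  |\langle S_A\bar x,\bar y\rangle|\le\|\bar x\|_P\|\bar y\|_P,\qquad
  \|S_A^{-1}f\|_P\le\cK(P)\|f\|_{P^{-1}} .
\end{equation}
Replacing $P$ by a uniformly equivalent operator changes $\cK(P)$ by a
uniform factor. The results therefore also cover spectrally equivalent
inexact block solvers.

\subsection{Optimality of the Robin norms}
\label{ss:optimal}

The following number measures how much the boundedness of the interface
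term relies on cancellation:
\[
  \gamma(P):=\max\big\{\langle|\Pi_0\bar v\cdot n|,|\Pi_0\bar r^d|\rangle_\GI:\
  \|(\bar v,\bar q^s,\bar q^d)\|_P\le1,\
  \|(\bar w,\bar r^s,\bar r^d)\|_P\le1\big\}.
\]
A preconditioner can improve on all Robin weights only by exploiting
such cancellation.

\begin{theorem}
  \label{thm:factor}
  Consider the general geometry of Section~\ref{s:model}, a
  shape-regular mesh, and any $\kappa$ and $\beta$. For every
  preconditioner $P$ there is a weight $\rho$ such that
  \[
    \cK(P_\rho)\lesssim1+\gamma(P)\,\cK(P).
  \]
\end{theorem}
\begin{proof}
  Let $\mathcal X$ and $\mathcal Y$ be the convex hulls of the functions
  $(\Pi_0\bar v\cdot n)^2$ and $(\Pi_0\bar q^d)^2$ on $\GI$, as $\bar x$
  runs over the unit ball of $P$. Both sets are compact. The function
  $\int_\GI(\rho^{-1}X+\rho Y)$ is continuous, convex in $\rho$, and
  linear in $(X,Y)$. The minimax theorem \cite{Sion} gives
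  \begin{equation}
    \label{eq:minimax}
    \inf_\rho\max_{\mathcal X\times\mathcal Y}\int_\GI(\rho^{-1}X+\rho Y)
    =\max_{\mathcal X\times\mathcal Y}2\int_\GI(XY)^{1/2}.
  \end{equation}

  Write $X=\sum_it_i(\Pi_0\bar v_i\cdot n)^2$ as a convex combination,
  with $\|\bar x_i\|_P\le1$. Let $\bar x:=\sum_it_i^{1/2}\xi_i\bar x_i$,
  where the $\xi_i$ are independent standard Gaussian variables. Then
  $\mathbb E\|\bar x\|_P\le1$ and
  $\mathbb E|\Pi_0\bar v\cdot n|=(2X/\pi)^{1/2}$ pointwise. Construct
  $\bar y=(\bar w,\bar r^s,\bar r^d)$ from $Y$ in the same way,
  independently of $\bar x$. Then
  \[
    2\int_\GI(XY)^{1/2}
    =\pi\,\mathbb E\langle|\Pi_0\bar v\cdot n|,|\Pi_0\bar r^d|\rangle_\GI
    \le\pi\gamma(P).
  \]

  By \eqref{eq:minimax} there is a weight with
  $W_\rho\le4\gamma(P)P$. For this weight
  $\|W_\rho\bar z\|_{P^{-1}}\le2\gamma(P)^{1/2}\|\bar z\|_{W_\rho}$. With
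  \eqref{eq:norm} this gives \eqref{eq:chi} for
  $\chi=4\gamma(P)\cK(P)$, and Lemma~\ref{lem:robin} concludes the
  proof.
\end{proof}

We next bound $\gamma(P)$ for two classes of three-block preconditioners
in the model geometry. The block $P^s$ is arbitrary in both.

Write $\bar q^d=(y,y')$, where $y$ is the vector of all face means and
$y'$ is the remainder. Similarly write $\bar v=(y,y')$, where $y$ holds
the face means of $\bar v\cdot n$ throughout $\Omega^s$. We say that $P$
is of \emph{positive type}, with constant $c_0$, if each
$R\in\{P^u,P^d\}$ satisfies
\[
  R[(y,y')]\le G^{-1}[y]+R'[y']\le c_0R[(y,y')]
\]
for symmetric positive definite matrices $G$ and $R'$, where $G$ has no
negative entries. This is a maximum principle up to spectral
equivalence, and it requires no sparsity. For example, $G$ may be the
inverse of any symmetric M-matrix. It may also be a sum
$\sum_jI_jA_j^{-1}I_j^T$ with symmetric M-matrices $A_j$ and nonnegative
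prolongations $I_j$, as in additive multilevel methods. By \eqref{eq:D}
and \eqref{eq:L}, every $P_\rho$ is of positive type with a uniform
constant when $\kappa$ is scalar and cellwise constant.

For the second class fix $\kappa$ and $\beta$, and consider a sequence
of meshes with $h\to0$. A sequence $P_h$ is \emph{local of second
order}, with constant $c_0$, if the following hold.
\begin{enumerate}
\item[(i)] $P_h^u$ and $P_h^d$ have range $c_1h$ and are equivalent to
  $|\cdot|_{1,h}^2+\|\cdot\|_\GI^2$. The number $c_1$ and the
  equivalence constants are independent of $h$, but may depend on the
  medium in any way.
\item[(ii)] $P_h^u[(\bar v\cdot n)n]\le c_0P_h^u[\bar v]$ for all
  $\bar v\in\bar V_h$.
\end{enumerate}
By \eqref{eq:D}, condition (ii) holds with a uniform constant whenever
$P_h^u$ is a multiple of $D$ plus a positive semidefinite form in
$\bar v\cdot n$.

\begin{theorem}[Optimality]
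  \label{thm:optimal}
  Consider the model geometry with any $\kappa$ and $\beta$.
  \begin{enumerate}
  \item[(a)] If $P$ is of positive type, then
    $\inf_\rho\cK(P_\rho)\lesssim c_0\cK(P)$.
  \item[(b)] If $P_h$ is local of second order, then
    $\inf_\rho\cK(P_\rho)\lesssim c_0^{1/2}\cK(P_h)$ for all
    sufficiently small $h$. The threshold for $h$ depends on the medium
    and on the sequence, but the hidden constant is uniform.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Note that $c_0\ge1$. By Theorem~\ref{thm:factor} it suffices to bound
  $\gamma$. The first inequality in \eqref{eq:norm} gives
  \begin{equation}
    \label{eq:pair}
    \langle\bar v\cdot n,\bar q\rangle_\GI\le\|\bar v\|_{P^u}\|\bar q\|_{P^d}.
  \end{equation}

  (a) Given $y$, let $\tilde y$ minimize $G^{-1}[\tilde y]$ subject to
  $\tilde y\ge|y|$ entrywise. The optimality conditions give
  $\tilde y=Gf$ with $f\ge0$ and $f\cdot\tilde y=f\cdot|y|$. Put
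  $f'_i:=f_i\operatorname{sign}y_i$. Since $G$ has no negative entries,
  $G[f']\le G[f]$, and so
  \[
    G[f]=f'\cdot y\le G[f]^{1/2}\|y\|_{G^{-1}} .
  \]
  Hence $G^{-1}[\tilde y]=G[f]\le G^{-1}[y]$, which gives
  $R[(\tilde y,0)]\le c_0R[(y,y')]$. Apply this to both blocks and insert
  the two majorants in \eqref{eq:pair}. This yields $\gamma(P)\le c_0$.

  (b) Let $\bar v_h$ and $\bar q_h$ be unit vectors that attain
  $\gamma(P_h)$, along a subsequence that realizes
  $\limsup\gamma(P_h)$. Apply Lemma~\ref{lem:abs} of
  Appendix~\ref{ap:abs} twice: to $\bar q_h$ with $R_h=P_h^d$, and to
  $\bar v_h\cdot n$ with $R_h[\bar w]=c_0^{-1}P_h^u[\bar wn]$. Call the
  limits $q$ and $w$. Then
  $\limsup\gamma(P_h)=\langle|w|,|q|\rangle_\GI$. Insert the
  approximations of $|w|$ and $|q|$ provided by the lemma in
  \eqref{eq:pair}. Letting $h\to0$ and then $\epsilon\to0$ gives
  $\langle|w|,|q|\rangle_\GI\le c_0^{1/2}$.
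\end{proof}

\subsection{Lower bounds for local preconditioners}
\label{ss:lower}

We now allow all two-block preconditioners of short range, including
those with augmented Lagrangian terms. We remain in the model geometry.
If $R$ has range $r$ and the supports of $\bar x_1$ and $\bar x_2$ are
more than $r$ apart, then
\begin{equation}
  \label{eq:flip}
  R[\bar x_1+\bar x_2]=R[\bar x_1-\bar x_2].
\end{equation}
A good preconditioner must assign small norms to certain oscillating
velocities and pressures. By \eqref{eq:flip} it assigns the same norms
after some signs are changed, but the change of signs can make the
interface term large.

\begin{lemma}
  \label{lem:flip}
  Let $P$ be two-block, and let $\bar q^\pm\in\bar Q_h^d$. Let $w^\pm$
  be smooth divergence-free fields on $\overline{\Omega^s}$ that vanish
  on $\Gamma^s$ and have no tangential part on $\GI$. Let
  $z\in Z_h^d\cap H(\mathrm{div};\Omega^d)$ satisfy
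  $z\cdot n=\Pi w^-\cdot n$ on $\GI$ and have zero normal trace on
  $\Gamma^d$. If
  \begin{equation}
    \label{eq:equal}
    P^u[\Pi w^+]=P^u[\Pi w^-],\qquad P^p[(0,\bar q^+)]=P^p[(0,\bar q^-)],
  \end{equation}
  then
  \[
    \langle w^+\cdot n,\bar q^+\rangle_\GI^2\lesssim\cK(P)^2
    \big(\|\nabla w^-\|^2+\|\kappa^{-1/2}z\|^2\big)\,(L+N)[\bar q^-].
  \]
\end{lemma}
\begin{proof}
  Write $\cK=\cK(P)$ and $\bar v=\Pi w^-$. In \eqref{eq:min} take $v$
  equal to the BDM interpolant of $w^-$ in $\Omega^s$ and to $z$ in
  $\Omega^d$. The term $b_h$ then vanishes for all pressures. Hence
  $S_A[(t\bar v,\bar p)]\le t^2U$ for every $t$ and every pressure pair
  $\bar p$, where $U\lesssim\|\nabla w^-\|^2+\|\kappa^{-1/2}z\|^2$.

  Let $f:=(P^u\bar v,0)$ and $(\bar u,\bar p):=S_A^{-1}f$. The function
  $\Phi(\bar y):=S_A[\bar y]-2\langle f,\bar y\rangle$ is stationary at
  $(\bar u,\bar p)$ and convex in the velocity. By \eqref{eq:norm},
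  \[
    -\cK P^u[\bar v]\le\Phi(\bar u,\bar p)\le\Phi(\cK\bar v,\bar p)
    \le\cK^2U-2\cK P^u[\bar v].
  \]
  Thus $P^u[\bar v]\le\cK U$.

  By \eqref{eq:SA},
  $-S_A[(\bar u,0,t\bar q^-)]\le t^2(L+N)[\bar q^-]$ for all $\bar u$ and
  $t$. The same argument for $-S_A$, which is convex in the pressures,
  gives $P^p[(0,\bar q^-)]\le\cK(L+N)[\bar q^-]$. Finally,
  \eqref{eq:norm} gives
  $\langle w^+\cdot n,\bar q^+\rangle_\GI^2
  \le P^u[\Pi w^+]P^p[(0,\bar q^+)]$, and we use \eqref{eq:equal}.
\end{proof}

We fix some functions for the constructions. Let
$\phi\in C_c^\infty(0,\frac12)$ satisfy $0\le\phi\le1$, with $\phi=1$ on
$[\frac1{20},\frac9{20}]$, and put
\[
  \phi^\pm(s):=\phi(s)\pm\phi(s-\tfrac12),\qquad
  \phi_m^\pm(s):=\sum_{i=0}^{m-1}\phi^\pm(s-i).
\]
Let $\zeta\in C_c^\infty(-1,1)$ equal one near zero. Suppose that
$g\in C_c^\infty(\GI)$ has zero integral along every line parallel to
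$e_i$. For $0<t\le1$ define
\[
  \cW_{i,t}g:=(\partial_i\psi)e_{\dim}-(\partial_{\dim}\psi)e_i,\qquad
  \psi:=\zeta(x_{\dim}/t)\int_{-\infty}^{x_i}g\,dx_i .
\]
This field is divergence free on both sides of $\GI$. It equals
$ge_{\dim}$ on $\GI$ and vanishes near the outer boundary.

\subsubsection{A homogeneous anisotropic medium}

The following heuristic motivates the construction. At frequency $\xi$,
the operator $N$ acts like $|\xi|^{-1}$. For the tensor below, $L$ acts
on interface values like $\ell^2(\theta\xi_1^2+\xi_2^2)^{1/2}$. A Robin
weight should match the common value of these two symbols where they
cross. That value ranges from $\ell$ to $\theta^{1/4}\ell$, depending on
the direction of $\xi$.

\begin{theorem}[Anisotropy]
  \label{thm:aniso}
  In the three-dimensional model geometry let
  $\kappa=\ell^2\diag(\theta,1,1)$ with $\theta\ge1$, and let $\beta$ be
  arbitrary. There is a uniform $c_*>0$ with the following property.
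  Suppose that $\ell\le c_*\theta^{-1/2}$ and
  $h\le c_*\ell\theta^{-3/4}$. Let $P=P_0+P_1$ be a two-block
  preconditioner, where $P_0$ is symmetric with range $c_*\ell$ and
  $\operatorname{rank}P_1\le c_*\ell^{-2}\theta^{-3/4}$. Then
  \[
    \cK(P)\gtrsim\theta^{1/8}.
  \]
  The Robin preconditioner with $\rho=\ell\theta^{1/8}$ attains this
  order.
\end{theorem}
\begin{proof}
  The last claim is Theorem~\ref{thm:upper} with $a=b_n=\ell$ and
  $b_t=\ell\theta^{1/2}$.

  Let $m:=\lceil\theta^{1/4}\rceil$. On the rectangle
  $[0,m^2\ell]\times[0,m\ell]\subset\overline{\GI}$, of area
  $A:=m^3\ell^2$, define
  \[
    g^\pm:=\phi_m^\pm\Big(\frac{x_1}{m\ell}\Big)\phi^-\Big(\frac{x_2}{m\ell}\Big),
    \qquad
    q^\pm:=\phi^+\Big(\frac{x_1}{m^2\ell}\Big)\phi_m^\pm\Big(\frac{2x_2}{\ell}\Big)
    \zeta\Big(\frac{x_3}{\ell}\Big).
  \]
  Set $w^\pm:=\cW_{2,m\ell}g^\pm$ in $\Omega^s$ and
  $\bar q^\pm:=\Pi q^\pm$. Let $z$ be the BDM interpolant of
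  $w^d:=\cW_{1,\ell/m}g^-$ in $\Omega^d$.

  Scaling gives $\|\nabla w^-\|^2\lesssim A/(m\ell)$. The field $w^d$ is
  supported in a volume of at most $A\ell/m$, and it satisfies
  $|w_1^d|\lesssim m^2$, $w_2^d=0$, $|w_3^d|\lesssim1$ and
  $|\nabla w^d|\lesssim m^3/\ell$. Since
  $\|z-w^d\|\lesssim h\|\nabla w^d\|$,
  \[
    \|\kappa^{-1/2}z\|^2\lesssim\frac{A\ell}{m}\,\ell^{-2}
    \Big(\frac{m^4}{\theta}+1+\frac{h^2m^6}{\ell^2}\Big)\lesssim\frac{A}{m\ell}.
  \]
  By \eqref{eq:L},
  $L[\bar q^-]\lesssim A\ell(\theta m^{-4}+1)\lesssim A\ell$. The trace
  of $q^-$ has mean zero on each square of the grid of side $\ell/2$, so
  \eqref{eq:osc} and \eqref{eq:D} give $N[\bar q^-]\lesssim A\ell$.

  The support of $q^+$ lies in $x_2\le m\ell/2$, where $g^+\ge0$. On
  that half of the rectangle, each of the four horizontal factors of
  $g^+q^+$ equals one on four fifths of its interval. Hence
  $\langle g^+,q^+\rangle_\GI\gtrsim A$. Replacing $q^+$ by $\Pi q^+$
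  changes this integral by $O(Ah/\ell)$, so
  $\langle g^+,\bar q^+\rangle_\GI\gtrsim A$ for small $c_*$.

  To deal with $P_1$, translate the construction to non-overlapping
  copies of the rectangle. At least $1/(4A)$ copies fit in $\GI$, which
  exceeds $4\operatorname{rank}P_1$ for small $c_*$. We can therefore
  take a linear combination of the copies, with one common unit vector
  of coefficients, such that the four vectors $(\Pi w^\pm,0,0)$ and
  $(0,0,\bar q^\pm)$ lie in $\ker P_1$. The smooth functions belonging to
  different copies have disjoint supports, so all the estimates above
  remain valid.

  The fields $w^\pm$ are the sum and difference of two fields whose
  supports are a distance $\gtrsim\ell$ apart, and the same holds for
  $q^\pm$. Projection enlarges supports by at most $h$. For small $c_*$,
  \eqref{eq:flip} applied to $P_0$ gives \eqref{eq:equal}.
  Lemma~\ref{lem:flip} now yields $A^2\lesssim\cK(P)^2A^2/m$.
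\end{proof}

\subsubsection{Heterogeneous scalar media}

Here the mesh is uniform. It is obtained from squares or cubes of side
$\delta$, with $1/\delta$ a multiple of four, by cutting each into two
triangles or six tetrahedra along parallel main diagonals.

\begin{theorem}[Heterogeneity]
  \label{thm:hetero}
  Consider the model geometry with this mesh and any $\beta$.
  \begin{enumerate}
  \item[(a)] Let $\dim=2$. There is a cellwise constant scalar $\kappa$
    with values $\delta^3$ and $1$ such that every two-block
    preconditioner of range $r\in[h,1]$ satisfies
    $\cK(P)\gtrsim r^{-1/2}$.
  \item[(b)] Let $\dim=3$, $c_1\ge1$ and $1\le\Lambda\le\delta^{-2}$.
    There is a cellwise constant scalar $\kappa$ with values in
    $\{\delta^2,\Lambda\delta^2\}$ such that every two-block
    preconditioner of range $c_1h$ satisfies $\cK(P)\ge c\Lambda^{1/4}$.
    The constant $c>0$ depends only on $c_1$, $k$ and $\eta$.
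  \end{enumerate}
\end{theorem}
\begin{proof}
  Part (b) is proved in Appendix~\ref{ap:trees}. For (a) we build nested
  U-shaped channels. For $1\le j\le1/(4\delta)$, channel $j$ has two
  mouths on $\GI$, given by
  $2(j-1)\delta\le\pm(x_1-\frac12)\le2j\delta$. Each mouth consists of
  two edges. At each mouth take the two triangles that carry these edges
  and the triangle between them. From the bottom edge of that middle
  triangle, continue with a column of squares down to depth $2j\delta$.
  Join the lowest squares of the two columns by a row of squares.

  The mouths cover $\GI$, and different channels share no edge. Channel
  $j$ lies in the set
  \[
    2(j-1)\delta\le\max\{|x_1-\tfrac12|,|x_2|\}\le2j\delta .
  \]
  Put $\kappa=1$ in the channels and $\kappa=\delta^3$ elsewhere. Since
  $\cK(P)\ge1$, we may assume that $r$ is small.

  For $0<s<\frac12$ let $g^\pm(\frac12+s):=\phi^-(2s)$ and
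  $g^\pm(\frac12-s):=\pm\phi^-(2s)$, and put $w^\pm:=\cW_{1,1}g^\pm$. The
  left and right parts of $w^\pm$ are a fixed distance apart. Because
  $g^-$ is odd about $\frac12$, its net flux into each channel is zero.
  Route this flux along a spanning tree of the cells of the channel,
  with a constant normal velocity on each interior edge. The flux
  through each edge is $O(\delta)$. The lifting \eqref{eq:lift} then
  gives an admissible $z$, supported in the channels, with
  $\|\kappa^{-1/2}z\|\lesssim1$.

  Choose an integer $i$ such that $t:=2i\delta$ lies in $(r,3r]$. Give
  successive groups of $i$ channels the values $1,0,\pm1,0$. Repeat this
  pattern for as many full periods as fit in $2j\delta\le\frac14$, and
  give the remaining channels the value zero. Let $\bar q^\pm$ take the
  value of a channel on all edges of its cells, and vanish on all other
  edges. Different nonzero groups are at least $t$ apart, so
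  \eqref{eq:equal} holds.

  By \eqref{eq:L}, channel cells contribute nothing to $L[\bar q^-]$, and
  each of the $O(\delta^{-2})$ other cells contributes $O(\delta^3)$. By
  \eqref{eq:osc} with intervals of length $4t$, $N[\bar q^-]\lesssim t$.
  Finally, $\langle g^+,\bar q^+\rangle_\GI\gtrsim1$, because on
  $|x_1-\frac12|\le\frac14$ both functions are nonnegative, $g^+=1$ on
  four fifths of this interval, and $\bar q^+=1$ on nearly half of it.
  Lemma~\ref{lem:flip} gives $1\lesssim\cK(P)^2r$.
\end{proof}

Together with Theorem~\ref{thm:upper}, part (b) shows that
$\min\{\Lambda^{1/4},h^{-1/2}\}$ is the exact worst-case order over
media of contrast at most $\Lambda$ in three dimensions. Part (a) shows
that $h^{-1/2}$ is the exact worst-case order over all media in two
dimensions. The same bounds extend to a class without any sparsity.

\begin{corollary}
  For the media and meshes of Theorems~\ref{thm:aniso},
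  \ref{thm:hetero}(a) and~\ref{thm:hetero}(b) with $c_1=1$, every
  preconditioner of positive type satisfies
  $c_0\cK(P)\gtrsim\theta^{1/8}$, $c_0\cK(P)\gtrsim h^{-1/2}$ and
  $c_0\cK(P)\gtrsim\Lambda^{1/4}$, respectively.
\end{corollary}
\begin{proof}
  These theorems apply to every $P_\rho$. Now use
  Theorem~\ref{thm:optimal}(a).
\end{proof}

\subsection{An alternative preconditioner}
\label{ss:alt}

Before static condensation there is no obstruction. Let $\mathsf D$ and
$\mathsf B$ be the matrices of $d_h$ and $b_h$ in local bases. The first
is positive definite, and the second has full row rank because $S_A$ is
invertible. The augmented Lagrangian preconditioner
$\diag(\mathsf D+\omega\mathsf B^T\mathsf B,\omega^{-1}I)$ of \cite{GS}
has range $O(h)$. The preconditioned eigenvalues are $1$ and
$-\omega\lambda/(1+\omega\lambda)$, where $\lambda>0$ runs over the
eigenvalues of $\mathsf B\mathsf D^{-1}\mathsf B^T$. For every medium
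and mesh, a large enough $\omega$ thus gives a condition number of at
most two. Theorems~\ref{thm:aniso} and~\ref{thm:hetero} show that the
condensed system has no such local two-block preconditioner, however it
is constructed.

The norm of \cite{BKKM}, which corresponds to $\diag(D,M,L+N)$, is
robust but dense. It has a sparse realization, because the restriction
of $\bar Q_h^d$ to $\GI$ is exactly a BDM normal trace space. Norms of
minimal $H(\mathrm{div})$ extensions are used in a similar way in
\cite{BDGK}. In the model geometry define
\[
  \widehat N[\bar q]:=\min_\sigma\big(\|\sigma\|_{\Omega^s}^2
  +\|\nabla\cdot\sigma\|_{\Omega^s}^2\big),\qquad
  \widehat P:=\diag(D,M,L+\widehat N).
\]
The minimum is over BDM fields of degree $k$ on $\Th^s$ with
$\sigma\cdot n=\bar q$ on $\GI$ and $\sigma\cdot n=0$ on $\Gamma^o$.
Applying $(L+\widehat N)^{-1}$ amounts to one sparse positive definite
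solve for the pair $(\bar q,\sigma)$, whose two components share their
interface unknowns.

\begin{theorem}
  \label{thm:hdiv}
  In the model geometry, $\cK(\widehat P)\lesssim1$ for all $\kappa$ and
  $\beta$.
\end{theorem}
\begin{proof}
  First consider the norm of $\diag(D,M,L+N)$. Boundedness follows from
  Lemma~\ref{lem:stokes} and the definition of $N$. Let $\mathcal F$ be
  the dual norm of $S_A\bar x$. As in Lemma~\ref{lem:robin},
  $\cE\le\mathcal F\|\bar x\|$ and $M[\bar q^s]\lesssim\mathcal F^2+\cE$.
  Testing with all velocities gives
  $N[\bar q^d]\lesssim\mathcal F^2+\cE$. Hence
  $\|\bar x\|\lesssim\mathcal F$.

  It remains to show that $\widehat N\simeq N$. For admissible $\sigma$
  and $\bar w=\bar v\cdot n$,
  \[
    \langle\bar q,\bar w\rangle_\GI
    =\sum_{K\in\Th^s}\big(\langle\sigma\cdot n_K,\bar w-m_K\bar w\rangle_{\partial K}
    +(\nabla\cdot\sigma,m_K\bar w)_K\big).
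  \]
  The discrete trace inequality, \eqref{eq:avg} and Poincar\'e's
  inequality give $N\lesssim\widehat N$.

  Conversely, among scalar face functions that vanish on $\Gamma^s$, let
  $\bar w$ solve
  \[
    \langle h_K^{-1}(\bar w-m_K\bar w),\bar r\rangle_{\partial\Th^s}
    =\langle\bar q,\bar r\rangle_\GI\qquad\forall\bar r .
  \]
  Define $\sigma$ by lifting $h_K^{-1}(\bar w-m_K\bar w)$ in each cell
  with \eqref{eq:lift}. The equation says that $\sigma$ is
  $H(\mathrm{div})$-conforming and admissible. Therefore
  $\widehat N[\bar q]\lesssim|\bar w|_{1,h}^2$. By \eqref{eq:D},
  $|\bar w|_{1,h}^2=\langle\bar q,\bar w\rangle_\GI
  \lesssim N[\bar q]^{1/2}|\bar w|_{1,h}$, so $\widehat N\lesssim N$.
\end{proof}

\section{Conclusions}
\label{s:concl}

For the condensed HDG Stokes--Darcy system, local block-diagonal norms
cannot be robust for general permeabilities, even with a planar
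interface and a constant tensor. In the model geometry the loss grows
only slowly with anisotropy and contrast, and a single Robin weight
attains the optimal orders. Full robustness is available from a
negative-order interface term, which can be realized by a sparse
$H(\mathrm{div})$ extension.

The lower bounds concern condition numbers of positive definite
preconditioners. They do not bound iteration counts from below, and they
do not cover triangular or indefinite preconditioners. In two dimensions
our results leave the exponent of the contrast between $1/6$ and $1/4$.
We have not analyzed fast solvers for the blocks or carried out
numerical experiments.

\begin{thebibliography}{99}
\small
\bibitem{BDGK} A.~T. Barker, V.~Dobrev, J.~Gopalakrishnan, and T.~Kolev.
  A scalable preconditioner for a primal discontinuous Petrov--Galerkin
  method. \emph{SIAM J. Sci. Comput.}, 40:A1187--A1203, 2018.
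\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin. \emph{Mixed Finite
  Element Methods and Applications}. Springer, 2013.
\bibitem{BHW} W.~M. Boon, X.~Hu, and X.~Wang. Parameter-robust
  preconditioners for the Stokes--Darcy coupled problem without
  fractional operators. arXiv:2501.06369, 2025.
\bibitem{BKKM} W.~M. Boon, T.~Koch, M.~Kuchta, and K.-A. Mardal. Robust
  monolithic solvers for the Stokes--Darcy problem with the Darcy
  equation in primal form. \emph{SIAM J. Sci. Comput.},
  44:B1148--B1174, 2022.
\bibitem{Bre} S.~C. Brenner. Korn's inequalities for piecewise $H^1$
  vector fields. \emph{Math. Comp.}, 73:1067--1087, 2004.
\bibitem{BHKMZ} A.~Budi\v{s}a, X.~Hu, M.~Kuchta, K.-A. Mardal, and
  L.~Zikatanov. Rational approximation preconditioners for multiphysics
  problems. arXiv:2209.11659, 2022.
\bibitem{CRW} A.~Cesmelioglu, S.~Rhebergen, and G.~N. Wells. An
  embedded--hybridized discontinuous Galerkin method for the coupled
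  Stokes--Darcy system. \emph{J. Comput. Appl. Math.}, 367:112476, 2020.
\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon.
  \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{DG} M.~Discacciati and L.~Gerardo-Giorda. Optimized Schwarz
  methods for the Stokes--Darcy coupling. \emph{IMA J. Numer. Anal.},
  38:1959--1983, 2018.
\bibitem{DQV} M.~Discacciati, A.~Quarteroni, and A.~Valli. Robin--Robin
  domain decomposition methods for the Stokes--Darcy coupling.
  \emph{SIAM J. Numer. Anal.}, 45:1246--1268, 2007.
\bibitem{GS} C.~Greif and D.~Sch\"otzau. Preconditioners for saddle
  point linear systems with highly singular (1,1) blocks.
  \emph{Electron. Trans. Numer. Anal.}, 22:114--121, 2006.
\bibitem{HKLR} E.~Henr\'iquez, M.~Kuchta, J.~J. Lee, and S.~Rhebergen.
  Preconditioning of a hybridizable discontinuous Galerkin method for
  the coupled Stokes--Darcy system. arXiv:2604.22641, 2026.
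\bibitem{HLR} E.~Henr\'iquez, J.~J. Lee, and S.~Rhebergen.
  Parameter-robust preconditioning for hybridizable symmetric
  discretizations. \emph{SIAM J. Sci. Comput.}, 47:A3212--A3238, 2025.
\bibitem{HKM} K.~E. Holter, M.~Kuchta, and K.-A. Mardal. Robust
  preconditioning of monolithically coupled multiphysics problems.
  arXiv:2001.05527, 2020.
\bibitem{HKMW} X.~Hu, M.~Kuchta, K.-A. Mardal, and X.~Wang.
  Parameter-robust preconditioner for Stokes--Darcy coupled problem with
  Lagrange multiplier. arXiv:2503.19261, 2025.
\bibitem{KP} O.~A. Karakashian and F.~Pascal. A posteriori error
  estimates for a discontinuous Galerkin approximation of second-order
  elliptic problems. \emph{SIAM J. Numer. Anal.}, 41:2374--2399, 2003.
\bibitem{Kuchta} M.~Kuchta. Domain decomposition solvers for operators
  with fractional interface perturbations. arXiv:2211.15308, 2022.
\bibitem{Kumar} A.~Kumar. Three dimensional branching pipe flows for
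  optimal scalar transport between walls. arXiv:2205.03367, 2022.
\bibitem{Li} Y.~Li. Locally computable error estimators for conforming
  approximations of interface problems cannot be robust.
  arXiv:2609.27817, 2026.
\bibitem{MW} K.-A. Mardal and R.~Winther. Preconditioning
  discretizations of systems of partial differential equations.
  \emph{Numer. Linear Algebra Appl.}, 18:1--40, 2011.
\bibitem{Ouh} E.~M. Ouhabaz. \emph{Analysis of Heat Equations on
  Domains}. Princeton University Press, 2005.
\bibitem{Pis} G.~Pisier. Grothendieck's theorem, past and present.
  \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{Pit} J.~Pitk\"aranta. Local stability conditions for the
  Babu\v{s}ka method of Lagrange multipliers. \emph{Math. Comp.},
  35:1113--1129, 1980.
\bibitem{RW} S.~Rhebergen and G.~N. Wells. Preconditioning for a
  pressure-robust HDG discretization of the Stokes equations.
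  arXiv:2105.09152, 2021.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J.
  Math.}, 8:171--176, 1958.
\bibitem{Zul} W.~Zulehner. Nonstandard norms and robust estimates for
  saddle point problems. \emph{SIAM J. Matrix Anal. Appl.},
  32:536--560, 2011.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:hetero}(b)}
\label{ap:trees}

We use four interlaced networks that coarsen with depth. Branching
networks in three dimensions also occur in optimal heat transport
\cite{Kumar}. In this appendix constants may depend on $c_1$.

Write $y=-x_3$ for the depth. After a reflection in $x_1$ if necessary,
each cube is the union of two prisms of three cells each. The upper
prism contains the top face and the face with larger $x_1$. The lower
prism contains the bottom face and the face with smaller $x_1$.

Let $s_0$ be the smallest multiple of $8\delta$ that exceeds
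$16(c_1+2)h$, and put $s_j:=2^js_0$. Since $\cK(P)\ge1$, we may assume
that $\Lambda$ is large. Choose $J\ge1$ so that $H:=4s_J$ satisfies
$\Lambda^{1/2}\delta/16<H\le\Lambda^{1/2}\delta/8$. Move the origin by a
grid vector so that $[-H,4H]^2\subset\overline{\GI}$, and let
$Q_0:=[0,H]^2$.

\paragraph{The medium.}
Put $y_0:=\delta$ and $y_{j+1}:=y_j+2s_j$. In the coordinates
$(x_1,x_2,y)$ define the following unions of cells.
\begin{itemize}
\item For $0\le i<H/s_0$, plate $i$ is
  $[is_0,(i+1)s_0]\times[0,H]\times[0,\delta]$ without the lower prisms
  that have a face in the plane $x_1=is_0$.
\item For $0\le j\le J$ and $0\le i<H/s_j$, bar $i$ of level $j$ is
  $[is_j,(i+\frac12)s_j]\times[0,H]\times[y_j,y_j+s_j]$, with $x_1$ and
  $x_2$ interchanged for odd $j$.
\item Plate $i$ and bar $i$ have colour $i\bmod4$. Wherever bars of the
  same colour on consecutive levels cross, the box between them is a
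  post of that colour.
\end{itemize}
Let $T_c$ be the union of all pieces of colour $c$. Set
$\kappa=\Lambda\delta^2$ on $T_0,\dots,T_3$ and on the cube
$[2H,3H]\times[0,H]^2$, and $\kappa=\delta^2$ elsewhere.

The plates cover $Q_0$, and cells of different colours share no face.
For $y_j\le y\le y_{j+1}$ we have $s_j\le s_0+y\le4s_j$. A point in a
bar of level $j$, or in a post directly below it, is at least $s_j/2$
from all bars and posts of other colours. It follows that, for
$x\in T_{c'}$ and $c'\ne c$,
\begin{equation}
  \label{eq:dist}
  \dist(x,T_c)\ge(s_0+y)/8\qquad
  \text{if }y\ge s_0\text{ or }\{c,c'\}=\{0,2\}.
\end{equation}

\paragraph{The pressures.}
For $c=0,2$ let
\[
  q_c(x):=\max\{0,\,1-64\dist(x,T_c)/(s_0+y)\}.
\]
Then $|\nabla q_c|\lesssim1/(s_0+y)$, and $q_c$ is supported within
$H/63$ of $T_c$. By \eqref{eq:dist}, the supports of $q_0$ and $q_2$ are
at least $s_0/16$ apart. Let $\bar q_c$ be $\Pi q_c$, reset to zero on
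the faces of cells of other colours and on the interface faces outside
$Q_0$. By \eqref{eq:dist}, this changes values only at depth
$O(\delta)$. Put $\bar q^\pm:=\bar q_0\pm\bar q_2$. The second identity
in \eqref{eq:equal} holds by the choice of $s_0$.

We estimate $L[\bar q^-]$ with \eqref{eq:L}. Cells with
$\kappa=\Lambda\delta^2$ contribute nothing, since $\bar q^-$ is
constant on the boundary of each. Of the remaining cells,
$O(H^2/\delta^2)$ have a changed face, and each of these contributes
$O(\delta^3)$. The others contribute at most
$\delta^2\|\nabla(q_0-q_2)\|^2\lesssim\delta^2H^2/s_0$. On $\GI$ the
function $\bar q^-$ is supported in $Q_0$ and has mean zero on each grid
square of side $4s_0$. With \eqref{eq:osc} we obtain
\begin{equation}
  \label{eq:treeq}
  (L+N)[\bar q^-]\lesssim H^2\delta .
\end{equation}

\paragraph{The velocities.}
Let
\[
  g^\pm:=\big(\phi^+(x_1/H)-\phi^+(x_1/H-2)\big)\phi^\pm(x_2/H),\qquad
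  w^\pm:=\cW_{1,H}g^\pm .
\]
The two parts of $w^\pm$ are separated in $x_2$ by a fixed multiple of
$H$. The first identity in \eqref{eq:equal} therefore holds for large
$\Lambda$. Moreover $\|\nabla w^-\|^2\lesssim H$ and
$\langle g^+,\bar q^+\rangle_\GI\gtrsim H^2$.

It remains to construct $z$. In the permeable cube take the BDM
interpolant of $\cW_{2,H}$ applied to the part of $g^-$ above the cube.
Its squared $L^2$ norm is $O(H^3)$.

Now fix a colour. Below each dyadic subsquare $Q$ of $Q_0$ with side
$4s_j$ passes exactly one bar of level $j$ with that colour. Let $S_Q$
be the part of this bar below $Q$. Let $F_Q$ be the flux of $w^-$
through $Q$ into the plates of that colour, so that
$|F_Q|\lesssim s_j^2$. Put $f_Q:=F_Q\mathbf 1_{S_Q}/|S_Q|$. We have
$F_{Q_0}=0$, because $g^-$ has zero integral along each line parallel to
$e_2$.

For $j\ge1$, consider $S_Q$, the sets $S_{Q'}$ of the four children of
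$Q$, and the posts between them. They form a face-connected union of a
bounded number of cubes of side $s_j/4$. Routing flux along a spanning
tree of these cubes gives a lowest-order Raviart--Thomas field $z_Q$ on
the cubes. It has zero normal trace on the boundary of the union, and
\[
  \nabla\cdot z_Q=\sum_{Q'}f_{Q'}-f_Q,\qquad\|z_Q\|^2\lesssim s_j^3 .
\]
It is affine in every cell of $\Th^d$, hence a BDM field.

For $j=0$, the set $S_Q$ and the part of the plate above it form a
face-connected union of a bounded number of cells. Routing along a
spanning tree of these cells gives a BDM field $z_Q$ supported there.
It satisfies $z_Q\cdot n=\Pi w^-\cdot n$ on the top of the plate,
$\nabla\cdot z_Q=-f_Q$, and $\|z_Q\|^2\lesssim s_0^3$.

Sum over all $Q$ and all colours, and add the field in the cube. The
divergences cancel, so the sum $z$ is admissible in
Lemma~\ref{lem:flip}. The supports have bounded overlap and lie where
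$\kappa=\Lambda\delta^2\simeq H^2$. Thus
\[
  \|\kappa^{-1/2}z\|^2\lesssim H^{-2}\Big(H^3+\sum_{j=0}^J(H/s_j)^2s_j^3\Big)
  \lesssim H .
\]
Lemma~\ref{lem:flip} and \eqref{eq:treeq} give
$H^4\lesssim\cK(P)^2H^3\delta$. Hence
$\cK(P)^2\gtrsim H/\delta\simeq\Lambda^{1/2}$. \qed

\section{An auxiliary result}
\label{ap:abs}

The next lemma is an asymptotic form of the first Beurling--Deny
criterion \cite{Ouh}. Its proof uses the IMS localization identity
\cite{CFKS}. Functions are scalar and live on one subdomain $\Omega^j$
of the model geometry. They vanish on $\Gamma^s$ if $j=s$.

\begin{lemma}
  \label{lem:abs}
  Along a sequence $h\to0$, let $R_h$ be symmetric with range $c_1h$ and
  equivalent to $|\cdot|_{1,h}^2+\|\cdot\|_\GI^2$, with constants
  independent of $h$. Let $\|\bar w_h\|_{R_h}\le1$. Then, along a
  subsequence, $\Pi_0\bar w_h$ converges in $L^2(\GI)$ to a function
  $w$. Moreover, for every $\epsilon>0$ there are face functions
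  $\tilde w_h$ with
  \[
    \limsup\|\tilde w_h\|_{R_h}\le1+\epsilon,\qquad
    \limsup\big\|\tilde w_h-|w|\big\|_\GI\le\epsilon .
  \]
\end{lemma}
\begin{proof}
  In this proof $c$ may depend on the constants in the hypotheses. By
  \eqref{eq:avg}, $\cI\bar w_h$ is bounded in $H^1(\Omega^j)$. A
  subsequence converges to some $w\in H^1(\Omega^j)$ in $L^2(\Omega^j)$
  and in $L^2(\GI)$. Then $\bar w_h$ and $\Pi_0\bar w_h$ also converge to
  $w$ in $L^2(\GI)$.

  Choose $w'\in C^\infty(\overline{\Omega^j})$, with the same boundary
  condition, such that $\|w-w'\|_{H^1}\le\epsilon'$. Put
  $\bar z_h:=\bar w_h+\Pi(w'-w)$. Then
  $\|\bar z_h\|_{R_h}\le1+c\epsilon'$ and $\bar z_h\to w'$ in $L^2(\GI)$.
  Use a Lagrange basis on each face, with nodes $x_i$, and let $z_i$ be
  the coefficients of $\bar z_h$. By \eqref{eq:avg} and the scaled trace
  inequality,
  \begin{equation}
    \label{eq:nodal}
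    h^{\dim}\sum_i|z_i-w'(x_i)|^2\to0 .
  \end{equation}

  Fix a smooth function $\Theta$ equal to $0$ on $[1,\infty)$ and to
  $\pi$ on $(-\infty,-1]$. For $\tau>0$ put
  $\vartheta:=\Theta(w'/\tau)$. Let $\tilde w_h$ and $\hat w_h$ have the
  coefficients $z_i\cos\vartheta(x_i)$ and $z_i\sin\vartheta(x_i)$. With
  $R_{il}$ the entries of $R_h$,
  \[
    R_h[\tilde w_h]+R_h[\hat w_h]-R_h[\bar z_h]
    =-\sum_{i,l}R_{il}z_iz_l\big(1-\cos(\vartheta(x_i)-\vartheta(x_l))\big).
  \]
  The entries satisfy $|R_{il}|\le ch^{\dim-2}$ and vanish unless
  $|x_i-x_l|\le ch$. The right-hand side is therefore at most
  \[
    ch^{\dim}\sum_iz_i^2\max_{|x-x_i|\le ch}|\nabla\vartheta(x)|^2 .
  \]
  By \eqref{eq:nodal}, its upper limit as $h\to0$ is at most
  \[
    c\int_{\Omega^j}(w')^2|\nabla\vartheta|^2
    \le c\int_{\{0<|w'|<\tau\}}|\nabla w'|^2,
  \]
  which tends to zero with $\tau$.

  Finally, $R_h[\hat w_h]\ge0$, and $\tilde w_h\to w'\cos\vartheta$ in
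  $L^2(\GI)$. This limit differs from $|w'|$ by at most $2\tau$
  pointwise. Choosing first $\epsilon'$ and then $\tau$ small proves the
  lemma.
\end{proof}

\end{document}
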